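# Discrete Inverse Optimal Transport from Partially Observed Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal transport (IOT) asks which costs explain an observed coupling. Chiu, Wang and Shafto proved that a fully observed positive $m\times n$ entropic coupling confines the cost to an affine space of dimension $m+n-1$. We extend this theorem to $N$ couplings that share a cost and are seen only through their marginals and an arbitrary linear map. For generic costs, marginals and regularization parameters, the consistent costs form a manifold of dimension $m+n-1+\delta_N$, and we give an exact formula for $\delta_N$. This determines, to within one, how many couplings recover the original affine space. When all couplings have the same regularization parameter, the formula remains exact for small sets of observed entries. For every set of entries it predicts the number of couplings up to an absolute constant factor.

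## 1. Introduction

Inverse optimal transport infers a latent cost from the way two populations are matched, as in migration (Stuart & Wolfram, 2020) and matching markets (Li et al., 2019). Its basic geometric result is Theorem 3.6 of Chiu, Wang & Shafto (2022): the costs producing a positive coupling form an affine space of dimension $m+n-1$, cut out by the coupling's cross ratios.

That theorem needs every entry of the coupling. One may instead have several tables, such as migration flows in different years, for which only the marginals and some entries or aggregates are reported. An entry that is never reported still influences the reported ones through the marginal constraints. We determine how much of the cost this reveals.

The paper gives: (1) an exact dimension formula for every linear observation and every number of couplings, with a global recovery threshold sharp to within one (Theorem 3.3, Corollary 3.4); (2) for a common regularization parameter, a closed formula for small sets of observed entries (Theorem 3.6) and an explicit description of the consistent costs for connected sets (Proposition 3.8); (3) the threshold for every set of entries at a common parameter, up to a factor of nine (Theorem 3.10); (4) recovery from one scalar statistic per coupling, for every true cost and for analytic Bregman regularizers (Proposition 3.11).

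**Notation:** Let $m,n\ge2$, $E=[m]\times[n]$ and $d=(m-1)(n-1)$. The operations $\circ$, $/$, $\exp$ and $\log$ act entrywise. Let $\mathcal A$ be the space of matrices $(u_i-v_j)$, of dimension $m+n-1$. Its orthogonal complement $\mathcal Z$ consists of the matrices with zero row and column sums, and has dimension $d$. For a subspace $D\subseteq\mathbb R^E$ and $Y\subseteq E$, let $D(Y)$ be the set of members of $D$ that vanish outside $Y$.

We regard $Y\subseteq E$ as a bipartite graph on all $m+n$ rows and columns. Let $\operatorname{rk}(Y)$ be the size of a maximal forest in $Y$, and put
$$
\operatorname{cyc}(Y)=|Y|-\operatorname{rk}(Y)=\dim\mathcal Z(Y),\qquad
\kappa(Y)=\operatorname{rk}(Y)+\operatorname{rk}(Y^c)-(m+n-1),
$$
$$
\operatorname{rk}^*(Y)=d-\operatorname{cyc}(Y^c)=\operatorname{cyc}(Y)+\kappa(Y).
$$
Here $\kappa$ is the matroid connectivity function (Tutte, 1966). The number $\operatorname{rk}^*(Y)$ is the dimension of the restriction of $\mathcal Z$ to $Y$. Equivalently, it is the dimension of the image of $\mathbb R^Y$ in $\mathbb R^E/\mathcal A$.

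## 2. Background and Related Work

**Entropy regularized optimal transport.** Fix a cost $C\in\mathbb R^E$, a parameter $\lambda>0$ and positive probability vectors $\mu,\nu$. The optimal coupling $T$ minimizes
$$
\langle C,T\rangle+\lambda^{-1}\sum_{ij}\varphi(t_{ij})
$$
over couplings of $\mu$ and $\nu$. Unless stated otherwise, $\varphi(t)=t\log t$. More generally, call $\varphi$ *admissible* if it is real analytic on $(0,1)$ with $\varphi''>0$ and $\varphi'(0+)=-\infty$. The first-order conditions then characterize $T$ as the unique positive coupling with
$$
\varphi'(T)+\lambda C\in\mathcal A. \tag{1}
$$

**Sinkhorn scaling.** For entropy, (1) says that $T=e^{-\lambda C}\circ xy^\top$ with positive vectors $x,y$ (Sinkhorn, 1964; Cuturi, 2013). Conversely, every such matrix, once normalized, is optimal for its own marginals. The theorem of Chiu et al. says that the costs producing $T$ are exactly those in $C+\mathcal A$. They require costs to be non-negative. We allow real costs, since adding a constant changes nothing. Their convention is recovered by intersecting with the non-negative orthant.

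**Related Work.** The closest extension of that theorem is due to Bao, Li & Yang (2025, Proposition 2), who proved it for Bregman regularizers with $\varphi'(0+)=-\infty$. Bao, Li & Sun (2026, Proposition 3.2) treated several fully observed couplings, which in the noiseless case give the same affine space as one. Dong et al. (2026) studied feature-parameterized costs, again with full observation.

For unregularized transport, González-Sanz, Groppe & Munk (2024) characterized identifiability from plans, potentials and optimal values. Peyré, Poon & Tron (2026) studied bilinear costs. Li et al. (2019) fit structured costs to incomplete matchings. Chiu et al. considered one missing entry of one coupling, without known marginals. We know of no earlier dimension formula for several partially observed couplings.

Several tools below are classical. Computing generic ranks with matroids goes back to Edmonds (1967); see Murota (2000). Cutting down an analytic solution set by generic experiments follows Sontag (2002). The last step in the proof of Theorem 3.10 adapts the removal of low-degree vertices used in bipartite rigidity and matrix completion (Kalai et al., 2016; Bernstein et al., 2018).

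## 3. Inverse Optimal Transport with Partial Observations

All proofs are in Appendix A.

**Definition 3.1.** Fix a linear map $M$ on $\mathbb R^E$ and known parameters $\lambda_1,\dots,\lambda_N>0$. For known marginals $\theta=(\mu^s,\nu^s)_{s\le N}$, let $T^s(C)$ be the optimal coupling for $(C,\lambda_s,\mu^s,\nu^s)$. The **fiber** through $C$ is
$$
\mathcal F(C,\theta)=\{C'\in\mathbb R^E:\ MT^s(C')=MT^s(C)\text{ for all }s\le N\}.
$$
Put $D=\mathcal Z\cap\ker M$. If $M$ is restriction to a nonempty set $\Omega\subseteq E$, we call $\Omega$ a **mask** and write $F=\Omega^c$. In that case $D=\mathcal Z(F)$.

The fiber is the set on which a noiseless posterior is supported, before the prior is imposed. It always contains $C+\mathcal A$. A statement holds **generically** if it holds for Lebesgue-almost every $(C,\theta)$.

**Lemma 3.2.** *Let $V(C,\theta)=\bigcap_{s\le N}\big(\mathcal A+D/T^s(C)\big)$, and define the **excess***
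$$
\Delta=\min_{C,\theta}\dim\big(V(C,\theta)/\mathcal A\big).
$$
*Generically, the entire fiber is a real analytic submanifold of pure dimension $m+n-1+\Delta$.*

### 3.1. General regularization parameters

Call $\lambda_1,\dots,\lambda_N$ *dissociated* if their $2^N$ subset sums are distinct. This excludes only finitely many hyperplanes, so the parameters may be arbitrarily close to each other.

**Theorem 3.3.** *For any linear map $M$ and any $N\ge1$, put*
$$
\delta_N=\max_{Y\subseteq E}\big\{N\dim D(Y)-(N-1)\operatorname{rk}^*(Y)\big\}. \tag{2}
$$

*(i) For all parameters, $\Delta\ge\delta_N$.*

*(ii) For dissociated parameters, $\Delta=\delta_N$. Thus the generic fiber is a manifold of dimension*
$$
m+n-1+\delta_N .
$$

*(iii) If $\Delta=0$ for $N$ couplings, then after adding one more coupling, with any parameter, the generic fiber is exactly $C+\mathcal A$.*

Full observation has $D=0$ and gives the dimension $m+n-1$ of Chiu et al. The function maximized in (2) is supermodular, so for rational $M$ the value $\delta_N$ can be computed in polynomial time (Grötschel et al., 1981). If $D=\mathcal Z$, the observations are functions of the marginals and reveal nothing. Every other observation eventually suffices.

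**Corollary 3.4.** *Suppose $D\ne\mathcal Z$. The least $N$ with $\delta_N=0$ is*
$$
N_0=\max_{\emptyset\ne Y\subseteq E}\left\lceil\frac{\operatorname{rk}^*(Y)}{\operatorname{rk}^*(Y)-\dim D(Y)}\right\rceil\le d .
$$
*With dissociated parameters, the least number of couplings that generically determines $C+\mathcal A$ is $N_0$ or $N_0+1$. For a mask,*
$$
\delta_N=\max_{Y\subseteq F}\{\operatorname{cyc}(Y)-(N-1)\kappa(Y)\}. \tag{3}
$$

Formula (3) can be read as follows. An unobserved region $Y$ hides $\operatorname{cyc}(Y)$ degrees of freedom from the first coupling. Each further coupling reveals at most $\kappa(Y)$ of them. For dissociated parameters there is no other obstruction.

**Example 3.5.** The extra coupling can be necessary. Take $m=2$, $n=3$ and $\Omega=\{(1,1)\}$, so that $N_0=2$. The class $C+\mathcal A$ has coordinates $\gamma_2,\gamma_3$, where $\gamma_j=c_{1j}-c_{2j}-c_{11}+c_{21}$. For $\lambda=1$ and uniform $\nu$,
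$$
t_{1j}=\tfrac13\psi(z-\gamma_j),\qquad \sum_j\psi(z-\gamma_j)=3\mu_1,\qquad \psi(z)=\frac1{1+e^{-z}}.
$$
The gradient of $t_{11}$ is a positive multiple of $(\psi'(z-\gamma_2),\psi'(z-\gamma_3))$.

Let $(\gamma_2,\gamma_3)=(0,1)$, and choose two row marginals giving $z=0$ and $z=1$. By symmetry, $(1,0)$ produces the same data. Both Jacobians are nonsingular, because $\psi'(0)^2\ne\psi'(1)^2$. By the implicit function theorem, a second solution persists for all nearby costs, marginals and parameters.

### 3.2. A common regularization parameter

Now let all parameters be equal. After rescaling $C$ we may take them to be $1$, as Chiu et al. do. Write $\Delta_N$ for the excess. Equal parameters are not dissociated when $N\ge2$, so Theorem 3.3 gives only $\Delta_N\ge\delta_N$. For small masks, equality still holds.

**Theorem 3.6.** *Let $\Omega$ be a mask and $r=\operatorname{rk}(\Omega)$. Suppose $m,n\ge r+2$ and*
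$$
|\Omega|\le(m-r-1)(n-r-1). \tag{4}
$$
*Then for every $N\ge1$,*
$$
\Delta_N=\delta_N=\max\{0,\ d-\operatorname{cyc}(\Omega)-Nr\}.
$$

A bipartite graph of rank $r$ has at most $(r+1)^2/4$ edges. So the hypotheses hold whenever $r+1\le\frac23\min(m,n)$.

**Example 3.7.** A $9\times9$ table, the size of the migration table of Chiu et al., has $d=64$. Suppose only one $3\times3$ block is ever reported. Then $r=5$ and $\operatorname{cyc}(\Omega)=4$, and the generic fiber has dimension $17+\max\{0,60-5N\}$. Eleven couplings do not suffice, twelve determine all cross ratios locally, and thirteen determine them globally.

**Connected masks.** When the mask connects all rows and columns, the fiber can be described for every cost.

**Proposition 3.8.** *Suppose $\Omega$ connects all $m+n$ vertices. Write $K=e^{-C}$ and $T^s(C)=K\circ x^s(y^s)^\top$, and let*
$$
W=\{Z\in\mathbb R^E:\ Z|_\Omega=0,\ \ Zy^s=0,\ \ Z^\top x^s=0\text{ for all }s\}.
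$$
*For every $(C,\theta)$,*
$$
\mathcal F(C,\theta)=\{-\log(K+Z):\ Z\in W,\ K+Z>0\}+\mathcal A. \tag{5}
$$
*Moreover, $\Delta_N=|F|-\rho_N(F)$, where $\rho_N$ is the rank function of the rank-$N$ matrix completion matroid.*

The case $F=\emptyset$ of (5) is the theorem of Chiu et al. In general, the matroid is applied to the *missing* entries.

**Example 3.9.** Let $F$ be a $k\times k$ block, with $k<\min(m,n)$ odd. Generically, $\dim W=\max\{0,k-N\}^2$. On the other hand, $\kappa(Y)=\operatorname{rk}(Y)$ for all $Y\subseteq F$, so (3) gives $N_0=\lceil k^2/(2k-1)\rceil=(k+1)/2$. A common parameter therefore needs $2N_0-1$ couplings. In particular, Theorem 3.3(ii) fails without a hypothesis on the parameters.

**Arbitrary masks.** The loss from using a common parameter is never more than a constant factor.

**Theorem 3.10.** *For any mask, let $N_1$ be the least $N$ with $\Delta_N=0$. Then*
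$$
N_0\le N_1\le 9N_0 .
$$
*In particular, $9N_0+1$ couplings with a common parameter generically determine $C+\mathcal A$.*

**One statistic.** The last result allows any true cost and any admissible regularizer.

**Proposition 3.11.** *Let $\varphi$ be admissible, let $A\notin\mathcal A$, and observe only $MT=\langle A,T\rangle$. Take $N=d+1$ and any parameters. For every $C$ and almost every $\theta$, the fiber is $C+\mathcal A$.*

For instance, the single entry $t_{11}$, recorded under $d+1$ generic pairs of marginals, identifies the same affine space as the whole coupling.

## 4. Conclusion

For dissociated parameters, formula (2) gives the generic dimension of the IOT fiber under every linear observation. For a common parameter it is exact on small masks, and it gives the threshold for all masks up to a constant factor. The best constant in Theorem 3.10 lies between $2$ and $9$, and we have not determined it. The results concern exact data and give no bound on sensitivity to noise.

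## A. Definitions and Proofs

### A.1. Analytic preliminaries

We use repeatedly that a nonzero real analytic function on a connected open set vanishes only on a null set. Each exceptional set below is defined by the existence of a competing cost $C'$ satisfying closed or open conditions. It is therefore a projection of a $\sigma$-compact set, hence measurable, and Fubini's theorem applies.

**Lemma A.1.** *For admissible $\varphi$, the coupling is analytic in $(C,\lambda,\mu,\nu)$. Its derivative in the cost direction $\dot C$ is the unique $\dot T\in\mathcal Z$ with $\varphi''(T)\circ\dot T+\lambda\dot C\in\mathcal A$.*

*Proof.* If $z\in\mathcal Z$ and $\varphi''(T)\circ z\in\mathcal A$, then $\sum\varphi''(t_{ij})z_{ij}^2=0$, so $z=0$. Hence $z\mapsto\varphi''(T)\circ z$ is an isomorphism $\mathcal Z\to\mathbb R^E/\mathcal A$. Apply the analytic implicit function theorem to (1) and the marginal constraints. ∎

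For entropy this argument also gives
$$
\mathbb R^E=\mathcal A\oplus\mathcal Z/T. \tag{6}
$$

**Proof of Lemma 3.2.** Let $f_\theta(C)=(MT^s(C))_s$. By Lemma A.1, its derivative has kernel $V(C,\theta)$. Its maximal rank is therefore $\rho=d-\Delta$. If $\rho=0$, the fiber is $\mathbb R^E$.

Otherwise, choose a $\rho\times\rho$ minor of the Jacobian that is not identically zero in $(C,\theta)$. Let $g_\theta$ consist of the corresponding $\rho$ coordinates of $f_\theta$. For almost every $\theta$, the map $g_\theta$ is a submersion almost everywhere, so it pulls back null sets to null sets. By Sard's theorem, $g_\theta(C)$ is then a regular value for almost every $C$. For such $C$, the map $f_\theta$ has rank $\rho$ at and near every point of the fiber. The constant rank theorem finishes the proof. ∎

**Lemma A.2.** *Let $\varphi$ be admissible and fix $\lambda$. If $A\notin\mathcal A$ and $C'-C\notin\mathcal A$, then $\langle A,T(C')\rangle\ne\langle A,T(C)\rangle$ for almost every $(\mu,\nu)$.*

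*Proof.* Any two nonconstant functions $f,g$ on a set separate a common pair of points. Indeed, take $a,b$ with $f(a)\ne f(b)$. If $g(a)=g(b)$, take $c$ with $g(c)\ne g(a)$. Then one of the pairs $(a,c)$, $(b,c)$ works.

Apply this to the rows of $A$ and $C'-C$, taken modulo constant vectors. We obtain $i,i'$ for which both row differences are nonconstant. Applying it again to these differences gives $j,j'$ such that
$$
\square B=b_{ij}+b_{i'j'}-b_{ij'}-b_{i'j}
$$
is nonzero for both $B=A$ and $B=C'-C$.

Let the marginals tend to the uniform distributions on $\{i,i'\}$ and $\{j,j'\}$. Any limit point of $T(C)$ is supported on that $2\times2$ block, with diagonal entries $\tau$ and off-diagonal entries $\frac12-\tau$. By (1), $\square\varphi'(T)=-\lambda\square C$ throughout. Since $\varphi'(0+)=-\infty$, this forces $0<\tau<\frac12$ and
$$
2\varphi'(\tau)-2\varphi'(\tfrac12-\tau)=-\lambda\square C .
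$$
This equation determines $\tau$, and the corresponding value $\tau'$ for $C'$ is different. Hence $\langle A,T(C')-T(C)\rangle$ tends to $(\tau'-\tau)\square A\ne0$. It is therefore a nonzero analytic function of the marginals. ∎

### A.2. General parameters

We use the matroid union theorem (Schrijver, 2003, Chapter 42). For two matroids on a finite set $G$ with rank functions $r_1,r_2$, the largest union of an independent set of each has size
$$
\min_{U\subseteq G}\{|G\setminus U|+r_1(U)+r_2(U)\}.
$$

**Proof of Theorem 3.3.**

*Step 1: a linear system.* Let $G=E\times[N]$, and write elements of $\mathbb R^G$ as $h=(h^1,\dots,h^N)$. Choose matrices $B_1,B_2$ with columns indexed by $G$ such that
$$
\ker B_1=D^N,\qquad \ker B_2=\{h:\ h^s-h^1\in\mathcal A\text{ for all }s\}.
$$
For $w\in\mathbb R^G$ put
$$
B(w)=\begin{pmatrix}B_1\operatorname{diag}(w)\\ B_2\end{pmatrix}.
$$
When $w=(T^1,\dots,T^N)$, the map $h\mapsto h^1+\mathcal A$ sends $\ker B(w)$ onto $V/\mathcal A$. It is injective by (6). So $\dim V/\mathcal A$ is the nullity of $B(w)$.

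*Step 2: independent variables.* Regard the entries of $w$ as indeterminates. Take a square submatrix of $B(w)$ and expand its determinant along the rows from the upper block. Each term corresponds to a partition $U_1\sqcup U_2$ of the columns. Up to sign, it is $\prod_{g\in U_1}w_g$ times a minor of $B_1$ on $U_1$ and a minor of $B_2$ on $U_2$. Different terms have different monomials, so they cannot cancel.

A set of columns of $B(w)$ is therefore independent exactly when it is a union of a set independent in $B_1$ and a set independent in $B_2$. Let $r_1,r_2$ be the column rank functions of $B_1,B_2$. By matroid union, the nullity over $\mathbb R(w)$ is
$$
\max_{U\subseteq G}\chi(U),\qquad \chi(U)=|U|-r_1(U)-r_2(U).
$$

*Step 3: symmetry.* The function $\chi$ is supermodular, so a union of maximizers is a maximizer. Both kernels in Step 1 are invariant under permutations of $[N]$, and hence so is $\chi$. The union of all maximizers thus has the form $U=Y\times[N]$. For any set of this form,
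$$
|U|-r_1(U)=N\dim D(Y),\qquad r_2(U)=(N-1)\operatorname{rk}^*(Y).
$$
The second identity holds because the $N-1$ differences $h^s-h^1$ range independently over $\mathbb R^Y$. So the nullity over $\mathbb R(w)$ is $\delta_N$. Specializing $w$ cannot decrease the nullity, which proves (i).

*Step 4: one shared cost.* Take a nonzero minor of $B(w)$ of maximal size. By Step 2 it is a linear combination of square-free monomials. Substitute $w_{ij,s}=e^{-\lambda_sc_{ij}}$. The monomial indexed by $U\subseteq G$ becomes
$$
\exp\Big(-\sum_{ij}c_{ij}\sum_{s:\,(ij,s)\in U}\lambda_s\Big).
$$
For dissociated parameters, different sets $U$ give different linear forms in the exponent. These functions of $C$ are linearly independent, so the minor is nonzero for some $C$.

After normalization, each $e^{-\lambda_sC}$ is the optimal coupling for its own marginals. The normalizations do not change $\ker B(w)$. Hence $\Delta\le\delta_N$, which proves (ii).

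*Step 5: global recovery.* Suppose $\Delta=0$. Then $D\ne\mathcal Z$, so some coordinate of $M$ is $\langle A,\cdot\rangle$ with $A\notin\mathcal A$. By Lemma 3.2, the generic fiber is an $\mathcal A$-invariant submanifold of dimension $\dim\mathcal A$. It is thus a countable union of cosets of $\mathcal A$. By Lemma A.2, almost every new pair of marginals rules out all of these cosets except $C+\mathcal A$. This proves (iii). ∎

**Proof of Corollary 3.4.** We claim that $\operatorname{rk}^*(Y)>\dim D(Y)$ for every nonempty $Y$. For $Y=E$ this is the hypothesis. Otherwise some 4-cycle meets both $Y$ and $Y^c$, since any two edges of $E$ lie on a common 4-cycle. Its alternating sign matrix lies in $\mathcal Z$, but the restriction of that matrix to $Y$ does not. Hence $\operatorname{rk}^*(Y)>\dim\mathcal Z(Y)\ge\dim D(Y)$.

The term of (2) indexed by $Y$ equals $\operatorname{rk}^*(Y)-N\big(\operatorname{rk}^*(Y)-\dim D(Y)\big)$, and the empty set contributes $0$. This gives the formula for $N_0$ and the bound $N_0\le d$. The recovery statement follows from Theorem 3.3.

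For a mask, $\dim D(Y)=\operatorname{cyc}(Y\cap F)$. Since $\operatorname{rk}^*$ is monotone, we may restrict to $Y\subseteq F$. Substituting $\operatorname{rk}^*=\operatorname{cyc}+\kappa$ gives (3). ∎

### A.3. A common parameter

With equal parameters, the monomials in Step 4 can cancel. We instead bound the rank from below by degenerating the kernel $K$.

Fix a mask $\Omega$ of rank $r$. Let $I$ and $J$ be the sets of rows and columns that meet $\Omega$. Let $\Omega_1,\dots,\Omega_q$ be the components containing an edge, so that $r=|I|+|J|-q$. The other components are single vertices, and there are $m+n-r$ components in all.

A *potential* is a pair $p=(u,v)\in\mathbb R^m\times\mathbb R^n$, and $\nabla p=(u_i-v_j)$. Call a matrix $z$ *balanced* if, for each component of $\Omega$, the row sums of $z$ over its rows and the column sums of $z$ over its columns have the same total. This depends only on $z|_F$. It holds exactly when $z|_F$ extends to an element of $\mathcal Z$, because on a connected bipartite graph any row and column sums with equal totals can be realized by signed entries. Define
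$$
P(w)=\{p:\ w\circ\nabla p\text{ is balanced}\},\qquad
L(P,x,y)=\{(xy^\top\circ\nabla p)|_F:\ p\in P\}.
$$

We need two facts.

**(a)** If $w\ge0$ and $\Omega\cup\operatorname{supp}w$ is connected, then $\dim P(w)=r+1$. Indeed, the $m+n-r$ defining equations sum to zero. On potentials constant on each component they form the Laplacian of a connected weighted graph, so their rank is $m+n-r-1$.

**(b)** If $S\subseteq F$ becomes a forest when the components of $\Omega$ are contracted, then every balanced matrix supported on $S$ is zero. This follows by removing leaves.

**Lemma A.3.** *Let $K\ge0$ be such that $\Omega\cup\operatorname{supp}K$ is connected. Let $x^s,y^s>0$, and put $P_s=P(K\circ x^s(y^s)^\top)$. Then*
$$
\Delta_N\le d-\operatorname{cyc}(\Omega)-\dim\sum_{s\le N}L(P_s,x^s,y^s). \tag{7}
$$

*Proof.* First let $K>0$ and $T^s=K\circ x^s(y^s)^\top$. Up to scalar factors, these are optimal couplings for $-\log K$. Since $\mathcal Z(F)^\perp=\mathcal A+\mathbb R^\Omega$,
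$$
\big(\mathcal A+\mathcal Z(F)/T^s\big)^\perp=\{z\in\mathcal Z:\ z=T^s\circ\nabla p\text{ on }F\text{ for some }p\}.
$$
This space contains $\mathcal Z(\Omega)$, which is the kernel of restriction from $\mathcal Z$ to $F$. Its restriction to $F$ is $K\circ L(P_s,x^s,y^s)$. Summing over $s$ gives
$$
\dim V^\perp=\operatorname{cyc}(\Omega)+\dim\sum_sL(P_s,x^s,y^s),
$$
which implies (7).

For general $K$, add $\eta>0$ to every entry and let $\eta\to0$. By (a), the spaces $P_s$ have constant dimension, so they vary continuously. Rank is lower semicontinuous, so (7) passes to the limit. ∎

**Proof of Theorem 3.6.** Taking $Y=F$ and $Y=\emptyset$ in (3), and using $\kappa(F)\le r$, gives
$$
\Delta_N\ge\delta_N\ge\max\{0,d-\operatorname{cyc}(\Omega)-Nr\}.
$$
It remains to prove the matching upper bound.

*Step 1: a degenerate kernel.* Choose a set $I'\supseteq I$ of $r+1$ rows. Let $H=[m]\setminus I'$ and $h=|H|=m-r-1$. Note that $|J|\le r$ and $|I'\setminus I|=|J|-q+1\ge1$.

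Define an injection $\sigma:J\to I'$ as follows. For each $k<q$, send one column of $\Omega_k$ to a row of $\Omega_{k+1}$. Send the remaining columns bijectively to $I'\setminus I$. Fix $j_0\in J$ with $i_0=\sigma(j_0)\notin I$, and put
$$
S=\{(\sigma(j),j):j\in J\}\cup(H\times\{j_0\})\subseteq F .
$$
Then $S$ joins in a tree all components of $\Omega$ except the columns outside $J$.

Choose a positive matrix $(g_{ij})$ on $I'\times J^c$ with column sums $1$ and all square minors nonzero. A column-normalized Cauchy matrix will do. Let $K_\varepsilon$ equal $1$ on $S$, equal $\varepsilon g$ on $I'\times J^c$, and vanish elsewhere.

Let $x,y>0$ with $x$ constant on $I'$. For $\varepsilon>0$, the balance equation at a column $j\notin J$ is equivalent to $v_j=\sum_i g_{ij}u_i$. Write it in this form, and set $\varepsilon=0$ in the other equations. By (b), the limiting system is
$$
v_j=u_{\sigma(j)}\ \ (j\in J),\qquad u_i=u_{i_0}\ \ (i\in H),\qquad v_j=\sum_{i\in I'}g_{ij}u_i\ \ (j\notin J).
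$$
Its solution space $P_0$ is freely parameterized by $u|_{I'}$, so it has dimension $r+1$. By (a), $P(K_\varepsilon\circ xy^\top)\to P_0$.

Lower semicontinuity now gives (7) with every $P_s$ replaced by $P_0$. Since $P_0$ does not depend on $x,y$, a second limit allows any *non-negative* $x^s,y^s$ with $x^s$ constant on $I'$. It suffices to choose these vectors so that $\Lambda=\sum_sL(P_0,x^s,y^s)$ satisfies
$$
\dim\Lambda\ge\min\{d-\operatorname{cyc}(\Omega),\,Nr\}. \tag{8}
$$

Assume for now that $N\ge n$. Split $F$ into
$$
F_1=I'\times J^c,\qquad F_2=F\cap(I'\times J),\qquad F_3=H\times[n].
$$
Each pair $(x,y)$ in Steps 3 and 4 receives its own non-negative vector $\xi$ supported on $H$. We choose these vectors so that any $h$ or fewer are linearly independent.

*Step 2: columns outside $J$.* For each $j\notin J$, use $x=\mathbf 1_{I'}$ and $y=\mathbf 1_{\{j\}}$. This gives the $r$-dimensional space of vectors $z$ supported on $I'\times\{j\}$ with $\sum_ig_{ij}z_{ij}=0$. Every vector in $\Lambda$ satisfies these equations, because every $x^s$ is constant on $I'$. Hence
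$$
\dim\Lambda=r(n-|J|)+\dim\Lambda',
$$
where $\Lambda'$ is the projection of $\Lambda$ to $F_2\cup F_3$.

*Step 3: columns in $J$.* For $j\in J$, let $\Gamma_j=\{i:(i,j)\in\Omega\}$. The edges of $\Omega$ at $j$, together with one edge at each other column of $J$, form a forest. So $|\Gamma_j|\le r+1-|J|\le n-|J|$. Also, (4) gives $\sum_j|\Gamma_j|=|\Omega|\le h(n-|J|)$. Running cyclically through $J^c$, we can therefore choose sets $Y_j\subseteq J^c$ with $|Y_j|=|\Gamma_j|$, using no column more than $h$ times.

For each $j\in J$, use $x=\mathbf 1_{I'}+\xi$ and $y=\mathbf 1_{\{j\}\cup Y_j}$. The projection to $F_2$ lies in column $j$ and consists of the vectors $(u_i-u_{\sigma(j)})_{i\in I'\setminus\Gamma_j}$. It has dimension $r-|\Gamma_j|$. Thus $\Lambda'$ projects to $F_2$ with rank at least $r|J|-|\Omega|$.

Now take $u|_{I'}$ supported on $\Gamma_j$. Since $i_0,\sigma(j)\notin\Gamma_j$, the $F_2$-part vanishes and the $F_3$-part is $-\sum_{l\in Y_j}v_l\,\xi\mathbf 1_{\{l\}}^\top$. The minor of $g$ on $\Gamma_j\times Y_j$ is nonzero, so these $v_l$ are arbitrary. Therefore $\Lambda'$ contains $\xi\mathbf 1_{\{l\}}^\top$ for every $l\in Y_j$.

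*Step 4: the remaining pairs.* Each of the other $N'=N-n$ pairs has the form $x=\xi$, $y=\mathbf 1_Y$, where $Y\subseteq[n]\setminus\{j_0\}$ and $|Y|\le r$. On the subspace $u_{i_0}=0$ of $P_0$, any $r$ or fewer of the forms $v_l$ with $l\ne j_0$ are independent. This is because they are distinct coordinates or columns of $g$, and all minors of $g$ are nonzero. So the pair contributes $\xi\mathbf 1_{\{l\}}^\top$ for every $l\in Y$.

For $l\ne j_0$, let $h_l$ be $h$ minus the number of uses of $l$ in the sets $Y_j$. By (4),
$$
R:=\sum_{l\ne j_0}h_l=h(n-1)-|\Omega|\ge hr .
$$
It follows that $\sum_l\min(h_l,N')\ge\min(R,N'r)$. This is clear if $N'\ge h$. If $N'<h$, it follows from $\min(h_l,N')\ge h_lN'/h$.

Choose multiplicities at most $\min(h_l,N')$ with total $\min(R,N'r)$. List the columns with these multiplicities, keeping equal columns consecutive, and deal the list cyclically to the $N'$ pairs. Each pair receives at most $r$ columns, all distinct.

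Across Steps 3 and 4, no column is used more than $h$ times. So all the vectors $\xi\mathbf 1_{\{l\}}^\top$ obtained are independent. They vanish on $F_2$, and therefore
$$
\dim\Lambda\ge r(n-|J|)+(r|J|-|\Omega|)+|\Omega|+\min(R,N'r)=\min(nr+R,\,Nr).
$$
Since $nr+R=d+r-|\Omega|=d-\operatorname{cyc}(\Omega)$, this is (8).

For $N=n$ we obtained dimension $nr$ from $n$ spaces of dimension at most $r$, so their sum is direct. Keeping any $N$ of them proves (8) for $N<n$. ∎

**Proof of Proposition 3.8.** Let $Z\in W$ with $K+Z>0$. Then $(K+Z)\circ x^s(y^s)^\top$ has the same marginals and observed entries as $T^s(C)$. This gives one inclusion in (5).

Conversely, let $C'$ lie in the fiber. Shift it by an element of $\mathcal A$ so that $T^1(C')=K'\circ x^1(y^1)^\top$, where $K'=e^{-C'}$. Then $K'=K$ on $\Omega$. For each $s$, the positive rank-one matrices $T^s(C')/K'$ and $x^s(y^s)^\top$ agree on $\Omega$. Since $\Omega$ is connected, they agree everywhere. Equality of the marginals now says that $K'-K\in W$.

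Up to scalars, every tuple of positive vectors $x^s,y^s$ occurs, and they depend analytically on $(C,\theta)$. So the generic value of $\dim W$ is the nullity of its defining system with indeterminate $x^s,y^s$. The coefficient matrix is the $(N,N)$ bipartite rigidity matrix restricted to $F$. That matrix represents the rank-$N$ completion matroid (Singer & Cucuringu, 2010; see Brakensiek et al., 2024, Definition 2.3 and Section 2.4). ∎

**Proof of Theorem 3.10.** The lower bound is Theorem 3.3(i). For the upper bound put $\alpha=|I|$, $\beta=|J|$, $a=m-\alpha$ and $b=n-\beta$. By transposing, assume $\alpha\ge\beta$.

*Step 1: consequences of $\delta_{N_0}=0$.* For every $Y\subseteq F$ we have $\operatorname{cyc}(Y)\le(N_0-1)\kappa(Y)$, or equivalently $\operatorname{rk}^*(Y)\le N_0\kappa(Y)$. Since $\kappa\le\operatorname{rk}$,
$$
|Y|\le N_0\operatorname{rk}(Y)\qquad(Y\subseteq F). \tag{9}
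$$
If $a\ge1$, the set $I^c\times[n]$ has $\operatorname{cyc}=(a-1)(n-1)$ and $\kappa=n-1$. Hence $a\le N_0$, and likewise $b\le N_0$.

The set $(I\times J)^c$ has $\operatorname{rk}^*=ab+a(\beta-1)+b(\alpha-1)$ and $\kappa\le2\alpha-1$. So $ab+b(\alpha-1)\le(2\alpha-1)N_0$. Adding $b\le N_0$ and dividing by $\alpha$ gives the last of the bounds
$$
a\le N_0,\qquad b\le N_0,\qquad b+ab/\alpha\le2N_0 . \tag{10}
$$

*Step 2: a kernel supported on stars.* Build $S\subseteq F$ from three kinds of edges.

- For each $k<q$, join one column of $\Omega_k$ to one row of $\Omega_{k+1}$.
- Join every row outside $I$ to a fixed column $j_0$ of $\Omega_q$.
- Join every column outside $J$ to one row of $I$, with at most $\lceil b/\alpha\rceil$ such columns per row.

Then $S$ joins all components of $\Omega$ in a tree, so $|F\setminus S|=d-\operatorname{cyc}(\Omega)$.

Call the components of the graph $S$ *parts*. The *root* is the part consisting of $j_0$ and the rows outside $I$. Every other part has at most one row, which lies in $I$. It also has at most one column in $J$ and at most $\lceil b/\alpha\rceil$ other columns. Each part is a star or a single vertex, so every edge of $F\setminus S$ joins two different parts.

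Take $K=\mathbf 1_S$, $N=9N_0$, $x^s_i=2^{is}$ and $y^s_j=3^{js}$. By (b), each $P_s$ consists of the potentials that are constant on parts. The sum in (7) therefore lies in $\mathbb R^{F\setminus S}$. It suffices to show that it is the whole space.

*Step 3: no orthogonal vector.* Suppose $0\ne z\in\mathbb R^{F\setminus S}$ is orthogonal to that sum. Using the indicator of a part $Q$ as the potential gives
$$
\sum_{(i,j)\text{ leaving }Q}\pm z_{ij}\,(2^i3^j)^s=0\qquad(1\le s\le N),
$$
with signs independent of $s$. The numbers $2^i3^j$ are distinct. By the Vandermonde determinant, every part that meets $\operatorname{supp}z$ meets at least $N+1$ of its edges.

Let $\ell\ge1$ be the number of non-root parts that meet $\operatorname{supp}z$. The edges of $\operatorname{supp}z$ are of three kinds.

- Edges between two such parts, with column in $J$, lie on at most $2\ell$ vertices. By (9) there are fewer than $2\ell N_0$ of them.
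- Edges between two such parts, with column outside $J$, number at most $\ell b$.
- Edges to the root number at most $\ell\big(1+a(1+\lceil b/\alpha\rceil)\big)\le\ell(1+2a+ab/\alpha)$.

Counting the first two kinds twice and using (10), the average degree of these $\ell$ parts is less than
$$
4N_0+2b+1+2a+ab/\alpha\le9N_0+1=N+1 .
$$
This is a contradiction. Lemma A.3 gives $\Delta_{9N_0}=0$, and Theorem 3.3(iii) gives the last assertion. ∎

### A.4. One statistic

**Proof of Proposition 3.11.** Fix $C$, and work in $\mathbb R^E/\mathcal A$ with the class of $C$ removed. We show by induction that, for almost every choice of the first $k\le d$ pairs of marginals, the consistent classes lie in countably many connected analytic submanifolds of dimension $d-k$. This is clear for $k=0$.

For the inductive step, choose one point $C'$ in each submanifold. By Lemma A.2, for almost every next pair of marginals the function $f=\langle A,T(\cdot)-T(C)\rangle$ is nonzero at all the chosen points. So $f$ does not vanish identically on any of the submanifolds.

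Work in local coordinates on one of them. At a zero of $f$ of order $\ell$, some partial derivative of order $\ell-1$ vanishes and has nonzero gradient. The zero set of $f$ is therefore covered by countably many connected analytic hypersurfaces. This completes the induction.

After $d$ couplings, only countably many competing classes remain. By Lemma A.2, almost every further pair of marginals excludes them all. ∎
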